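\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\vs}{v^{\star}}

\begin{document}

\title{Epidemic Source Detection in Finite Random Networks with Cycles and Irregular Vertices: The Exact Detectability Exponent and a Message-Passing Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long the source of a susceptible-infected epidemic stays detectable in a finite random network. The network is a uniformly random graph on $N$ vertices with prescribed degrees between $3$ and a constant, a positive fraction of which equal the minimum degree. The source is uniform, the spreading times are exponential, and the observer sees the network and one snapshot. Let $\nu$ be the mean excess degree and let $\gamma=(\sqrt\nu-1)/(\sqrt\nu+1)$. If at least $N^{\gamma+\varepsilon}$ vertices are still healthy, then a polynomial-time message-passing algorithm returns a vertex within a bounded number of hops of the source, with probability arbitrarily close to one. If at most $N^{\gamma-\varepsilon}$ vertices are healthy, then the snapshot is asymptotically independent of the source, and no list of suspects does asymptotically better than a random list. The algorithm ranks vertices by weighted counts of walks to the healthy set. The converse rests on a conservation law for likelihood ratios that holds on every finite graph.
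\end{abstract}

\section{Introduction}

An outbreak is often investigated long after it began. By then the infection may have reached most of the population, its chains of transmission have met and closed cycles, and little is left of its boundary. Once everybody is infected, a snapshot says nothing about Patient Zero. A basic question for contact tracing is therefore {\it at what stage a finite network loses the information about the source, and whether an efficient algorithm can use this information until then.}

Shah and Zaman \cite{SZ11} posed source detection as maximum likelihood (ML) estimation in the susceptible-infected ($\mathsf{SI}$) model and solved it on infinite regular trees. They later computed the limiting detection probability and treated random trees \cite{SZ16}. Their results transfer to sparse random graphs on $N$ vertices when the infection has spread for a time $o(\log N)$. Confidence sets of bounded size were obtained for growing random trees in \cite{BDL} and for diffusions on regular trees in \cite{KL}. For the independent cascade model, possibility and impossibility results are known on trees \cite{Ber} and on Erd\H{o}s--R\'enyi graphs \cite{ZY}, and an approximate time horizon of order $\log N$ for finding Patient Zero was proposed in \cite{GNN}. Recent work with cycles concerns other processes, namely recursive trees with added random edges \cite{DLM} and random walk traces \cite{GKP}.

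Our starting point is the work of Yu, Tan and Fu \cite{YTF}, who identified finite size, cycles and irregular degrees as the obstacles to extending the tree theory. They located the ML estimator in the presence of one cycle or one irregular vertex, and proposed a weighted distance centrality as a heuristic for general graphs. They also noted that all vertices are equally likely sources when the whole network is infected. This leaves open where detection ends between a small outbreak and a complete one.

In this paper we find the exponent of that transition for random networks with bounded degrees of at least three, where all three obstacles occur together. The transition comes very late. On a random $3$-regular graph, $N^{0.18}$ healthy vertices are enough to locate the source, and $N^{0.17}$ are not.

\begin{table}[h]
\caption{Comparison with earlier results for the $\mathsf{SI}$ model.}
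\centering
\begin{tabular}{c|c|c|c}
 & \cite{SZ11,SZ16,KL} & \cite{YTF} & This paper\\
\hline
Infected subgraph & Tree & One cycle or one irregular vertex & Up to all of a random network\\
\hline
Guarantee & Detection probability, confidence sets & Position of the ML estimator & Bounded error in hops\\
\hline
Information lost when & -- & No vertex is healthy & At most $N^{\gamma-\varepsilon}$ are healthy
\end{tabular}
\end{table}

\subsection{Our Contributions}
For the random networks of Section \ref{sec:model} and a uniform source, we prove the following.
\begin{itemize}
\item Detection undergoes a phase transition at $N^{\gamma+o(1)}$ healthy vertices. The exponent $\gamma$ is explicit and depends only on the first two moments of the degrees (Theorem \ref{thm:main}).
\item Below the threshold the snapshot forgets the source in total variation. The proof follows the exact likelihood ratios backwards in time, and needs no approximation of the law of the snapshot (Section \ref{sec:few}).
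\item Above the threshold a new network centrality, computed by message passing, locates the source up to a bounded number of hops. Thus an efficient algorithm reaches the same exponent as the ML estimator (Section \ref{sec:many}).
\end{itemize}

Several tools come from elsewhere. The role of $\sqrt\nu$ is that of the Kesten--Stigum bound \cite{KS}, and counts of self-avoiding or non-backtracking walks were used to reach that bound in community detection \cite{Mas,MNS,BLM}. Exploring the graph together with the infection is standard in first-passage percolation \cite{BHH,ADL}. We also use Chatterjee's method of exchangeable pairs \cite{Cha} and the additive martingales of branching random walks \cite{Big}.

\section{Preliminaries on the Spreading Model and Main Result}
\label{sec:model}

Fix $\Delta\ge3$ and $c_0>0$. The network $G=(V,E)$ is uniform among the simple graphs on $N$ vertices with a given degree sequence. We assume throughout that all degrees lie in $\{3,\dots,\Delta\}$, and that at least $c_0N$ vertices have the minimum degree, denoted $d_0$. Put
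\[
\nu=\frac{\sum_v\deg(v)(\deg(v)-1)}{\sum_v\deg(v)}\in[2,\Delta-1],\qquad
\gamma=\frac{\sqrt\nu-1}{\sqrt\nu+1},\qquad \beta=1-\gamma=\frac{2}{\sqrt\nu+1}.
\]
We write $d(u,v)$ for the graph distance and $B(v,r)$ for its balls.

The source $\vs$ is uniform in $V$, and edges have independent exponential spreading times of rate one. Equivalently, the infected set grows by choosing a uniform edge of its boundary and adding the healthy endpoint. The observer knows $G$ and the subgraph $G_n$ on the first $n$ infected vertices. This is the same as knowing the healthy set $U_m$, where $m=N-n$. If the component of $\vs$ has fewer than $n$ vertices, we set $U_m=\dagger$. Let $P_v$ be the law of $U_m$ given $G$ and $\vs=v$, so that $P_v(U_m)$ is the likelihood $P(G_n\vert v)$.

\begin{theorem}
\label{thm:main}
Under the assumptions above, fix $\varepsilon>0$ and let $N\to\infty$.
\begin{enumerate}
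\item Suppose that $N^{\gamma+\varepsilon}\le m<N$. For every $\eta>0$ there is an $\ell$, independent of $N$ and $m$, such that the output $\hat v$ of Algorithm \ref{algo} satisfies
$\Prob(d(\hat v,\vs)\le\ell)\ge1-\eta$ for all large $N$.
\item Suppose that $m\le N^{\gamma-\varepsilon}$. Then
\[
\E\Big[\frac1{N^2}\sum_{v,w\in V}\|P_v-P_w\|_{\rm TV}\Big]\to0 .
\]
Any list of $L=L(N)$ vertices computed from $G$ and $G_n$ contains $\vs$ with probability at most $L/N+o(1)$.
\end{enumerate}
\end{theorem}

Remark: In the first case $B(\hat v,\ell)$ is a confidence set of bounded size. The ML estimator is optimal for a uniform source, so its probability of exact detection is bounded away from zero. In the second case that probability tends to zero, and a confidence set needs a linear number of vertices. Both statements get stronger as $\varepsilon$ decreases, so we take $\varepsilon$ small in terms of $\Delta$ from now on.

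\begin{example}
For regular graphs of degree $3$, $4$, $5$ and $10$, the exponent $\gamma$ equals $3-2\sqrt2$, $2-\sqrt3$, $1/3$ and $1/2$. If half of the vertices have degree $3$ and half have degree $7$, then the mean degree is $5$, but $\nu=4.8$ and $\gamma\approx0.373$. At a fixed mean degree, $\gamma$ increases with the variance of the degrees.
\end{example}

\subsection{Exploring the Network with the Infection}

Give each vertex $v$ a set of $\deg(v)$ half-edges, write $[e]$ for the vertex of a half-edge $e$, and let $\pi$ be a uniform perfect matching of the half-edges. The resulting multigraph is simple with probability bounded away from zero, and it is then distributed as $G$ \cite{Bol}. It therefore suffices to prove our results for this multigraph, and we work with it from now on.

After $k$ steps of the exploration, $S_k$ is the infected set and $\cX_k$ is the set of half-edges whose partner has not been revealed. Those at infected vertices are {\it active} and form the set $\cA_k$. The others are {\it sleeping}. Initially $S_0=\{\vs\}$. In step $k+1$ we choose $e_{k+1}$ uniformly in $\cA_k$, reveal $\pi e_{k+1}$, and infect $[\pi e_{k+1}]$ if it is healthy. In that case the other half-edges of the new vertex are the {\it children} of $e_{k+1}$. The exploration stops when no half-edge is active. Given $\pi$, the successive distinct sets $S_k$ form the $\mathsf{SI}$ process.

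Let $\cF_k$ be the history of the first $k$ steps. Given $\cF_k$, the matching of $\cX_k$ is uniform. We write
\[
X_k=|\cX_k|=X_0-2k,\qquad K_k=|\cA_k|,\qquad \rho_k=1-K_k/X_k,\qquad u_k=N-|S_k| .
\]
For $e\in\cA_k$ and $j\ge k$, let $\cD_j(e)$ consist of the elements of $\cA_j$ that equal $e$ or descend from $e$.

Constants $c,C$ may change from line to line. An event is {\it overwhelming} if, for every $D$, it fails with probability at most $N^{-D}$ for large $N$. We write $Y\preceq a$ if for every $D$ there is a $C_D$ with $\Prob(Y>C_Da)\le N^{-D}$ for large $N$. Such bounds are uniform in indices such as vertices and steps, so they survive union bounds over polynomially many indices. If $0\le Y\le N^C$ and $a\ge N^{-C}$, then Markov's inequality shows that, for any $\sigma$-field $\cG$,
\begin{equation}
\label{eq:cond}
Y\preceq a\quad\Longrightarrow\quad \E[Y\mid\cG]\preceq a .
\end{equation}
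We use a parameter $\delta>0$ that is small in terms of $\varepsilon$ and $\Delta$. Constants that multiply $\delta$, as in $N^{C\delta}$, do not depend on $\delta$.

\begin{lemma}
\label{lem:explore}
With overwhelming probability, the following hold at every step $k$ that is reached and has $X_k\ge N^{1/4}$.
\begin{enumerate}
\item[(a)] $|K_k-(\nu-1)k|\le C(1+\sqrt k\log N+k^2/N)$.
\item[(b)] If $N_j$ vertices have degree $j$, then $N_j(X_k/X_0)^{j/2}+O(N^{3/5})$ of them are healthy.
\item[(c)] $u_k\le C\big(N(X_k/N)^{3/2}+\log^2N\big)$.
\item[(d)] If $k\ge\log^3N$, then $K_k\ge ckX_k/N$.
\end{enumerate}
With probability $1-o(1)$, all steps with $X_k\ge N^{1/4}$ are reached.
\end{lemma}

All proofs are in the Appendix.

\section{Networks with Few Healthy Vertices}
\label{sec:few}

In this section $m=\lceil N^{\gamma-\varepsilon}\rceil$ and $U=U_m$. A later snapshot is obtained from $U$ by a Markov kernel that does not depend on the source, so this is the only value of $m$ that we need to treat.

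\subsection{Impact of a Single Infection on $P(G_n\vert v)$}

For $|S|\le N-m$, let $h_A(S)$ be the probability, given $\pi$, that the process started from the infected set $S$ has $U_m=A$. Write $h=h_U$. At a step $k$ with $|S_k|<N-m$, define
\[
f_k(e)=\frac{h(S_k\cup\{[\pi e]\})}{h(S_k)}-1\quad(e\in\cA_k),\qquad
V_k=\sum_{e\in\cA_k}f_k(e)^2,\qquad f_k^*=\max_{e\in\cA_k}f_k(e).
\]
All three are zero if $U=\dagger$. Thus $f_k(e)$ is the relative change in the likelihood of the observed snapshot when the virus crosses $e$. Let $\cG_k=\sigma(\pi,U,\cF_k)$.

\begin{lemma}
\label{lem:flow}
\begin{enumerate}
\item[(a)] We have $\sum_{e\in\cA_k}f_k(e)=0$ and $-1\le f_k(e)\le K_k$. Also $\Prob(e_{k+1}=e\mid\cG_k)=(1+f_k(e))/K_k$.
\item[(b)] For $e\in\cA_k$, the process $j\mapsto\sum_{e'\in\cD_j(e)}f_j(e')$, stopped when $|S_j|$ reaches $N-m-1$, is a $(\cG_j)$-martingale.
\item[(c)] Given $\cF_k$, the vector $(f_k(e))_{e\in\cA_k}$ is exchangeable.
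\end{enumerate}
\end{lemma}

Remark: Parts (a) and (b) hold for every fixed graph. Part (b) is the conservation law: on average, the influence of an edge is handed on to its descendants, however many cycles there are. Only part (c) uses the randomness of the network.

\subsection{Analytical Characterization of the Likelihood Ratios}

Put $k_-=\lceil N^{\varepsilon/4}\rceil$ and $k_+=\lfloor N^{1-\delta}\rfloor$. We first bound the ratios at step $k_+$.

\begin{lemma}
\label{lem:terminal}
We have $f^*_{k_+}\preceq1/\log N$ and $V_{k_+}\preceq m$.
\end{lemma}

The exponent $\gamma$ comes from the next lemma. By exchangeability, the influences of the children of an edge are not positively correlated. Their sum is therefore about $\sqrt\nu$ times as large as one of them, although there are about $\nu$ of them.

\begin{lemma}
\label{lem:energy}
Let $k_-\le k\le k_+$, and suppose that $f_i^*\preceq1/\log N$ uniformly for $k\le i\le k_+$. Then, for every fixed integer $s\ge2$,
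\[
\E V_k\le N^{o(1)}m(k/k_+)^\gamma,\qquad
\E V_k^s\le N^{o(1)}\big(1+m(k/k_+)^\gamma\big)^s .
\]
\end{lemma}

The hypothesis of Lemma \ref{lem:energy} can in turn be carried backwards.

\begin{lemma}
\label{lem:sup}
Let $k_-\le j\le k_+$. If $f_j^*\preceq1/\log N$ and $V_j\preceq jN^{-\varepsilon/5}$, then $f_k^*\preceq1/\log N$ uniformly for $\max(k_-,jN^{-\delta})\le k\le j$.
\end{lemma}

Alternating the two lemmas takes us back to the source.

\begin{theorem}
\label{thm:adjacent}
If $m\le\lceil N^{\gamma-\varepsilon}\rceil$, then
\[
\E\Big[\frac1N\sum_{(v,w)\in E}\|P_v-P_w\|_{\rm TV}\Big]=O(N^{-\varepsilon/6}).
\]
\end{theorem}

The second part of Theorem \ref{thm:main} follows because the network is an expander.

\section{Networks with Many Healthy Vertices}
\label{sec:many}

\subsection{Message-passing Algorithm}

The following heuristic motivates the algorithm and is not used in the proofs. The bulk of the network is infected at about time $t=\log N/(\nu-1)$. A given path of length $r>t$ from the source transmits by then with probability roughly $p_r=e^{-t}t^r/r!$. Among the $\nu^r$ endpoints of such paths we expect $m\nu^r/N$ healthy vertices, less a fraction $p_r$. The squared signal-to-noise ratio $(m/N)\nu^rp_r^2$ is largest at $r=\sqrt\nu\,t$, where it is about $m/N^\gamma$.

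This value of $r$ is $\alpha\log_\nu N$, where $\alpha=\sqrt\nu\log\nu/(\nu-1)$. We have $\beta<\alpha<1$, because $x-1<x\log x<(x^2-1)/2$ for $x=\sqrt\nu>1$. Put
\[
z=\nu^{-1/2},\qquad R_-=\lceil\beta\log_\nu N\rceil,\qquad R=\Big\lfloor\frac{1+\alpha}2\log_\nu N\Big\rfloor .
\]
A walk is {\it non-backtracking} if it never leaves a vertex through the half-edge by which it has just arrived. A {\it path} is a walk that repeats no vertex.

\begin{definition}
For a healthy set $U$, let $w_r(x)$ be the number of non-backtracking walks of length $r$ from $x$ that end in $U$. The {\it avoidance centrality} of $x$ is
\[
\AC(x)=\sum_{r=R_-}^{R}z^r\big(w_r(x)-\nu\,w_{r-1}(x)\big).
\]
A vertex $x$ is {\it admissible} if every non-backtracking walk of length at most $R$ from $x$ is a path.
\end{definition}

The difference $w_r-\nu w_{r-1}$ removes the effect of irregular degrees near $x$ on the total number of walks. As in \cite{YTF}, let $\mathcal C(y)$ be the length of the shortest cycle through $y$, with $\mathcal C(y)=\infty$ if there is none. Then $x$ is admissible exactly when $d(x,y)+\mathcal C(y)>R$ for all $y$.

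\begin{algorithm}[htb]
\caption{Message-passing algorithm to compute $\hat v$ by avoidance centrality}
\label{algo}
\begin{algorithmic}
\Require $G$, $G_n$, $\varepsilon$
\State Step 1: Continue the spreading from $G_n$ by simulation until the healthy set $U$ has $m_0=\lceil N^{\gamma+\varepsilon}\rceil$ vertices.
\State Step 2: Set $\mu_1(x\to y)=\one\{y\in U\}$ and $\mu_r(x\to y)=\sum_{y'\sim y,\,y'\ne x}\mu_{r-1}(y\to y')$ for $2\le r\le R$. Compute $w_r(x)=\sum_{y\sim x}\mu_r(x\to y)$ and $\AC(x)$.
\State Step 3: Find the admissible vertices by breadth-first search.
\State \textbf{Output:} an admissible vertex $\hat v$ that maximizes $\AC$ (any vertex if a step cannot be completed).
\end{algorithmic}
\end{algorithm}

Step 2 uses $O(N\log N)$ arithmetic operations, and the whole algorithm uses $O(N^2)$. By the Markov property, the set $U$ in Step 1 has the same joint law with $(G,\vs)$ as $U_{m_0}$. So we assume $m=m_0$.

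\subsection{Optimality Characterization of Avoidance Centrality}

Let $n_r(x,u)$ be the number of paths of length $r$ from $x$ to $u$. Let $y_r(x,e)$ be the number of paths of length $r$ from $x$ that arrive at their last vertex through the half-edge $e$. Below, $\theta>0$ is an arbitrarily small constant.

\begin{lemma}
\label{lem:paths}
For $r\le R$ we have $n_r(x,u)\preceq1$ and $\sum_un_r(x,u)\preceq N^\theta\nu^r$. The source is admissible with probability $1-o(1)$.
\end{lemma}

The next lemma says that the endpoints of the paths from any vertex behave like a random sample, even when they are tested against a set defined by the epidemic.

\begin{lemma}
\label{lem:switch}
Let $H$ be a random set of half-edges, and let $\varphi:H\to[0,1]$ be a random function with average $\bar\varphi$. Suppose that, given $(H,\varphi)$, the law of $\pi$ is invariant under $\pi\mapsto\tau\pi\tau$ for every transposition $\tau$ of $H$. Then, for every $x$ and $1\le r\le R$,
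\[
\one\{|H|\ge\nu^R\}\,\Big|\sum_{e\in H}(\varphi(e)-\bar\varphi)\,y_r(x,e)\Big|\preceq N^\theta\nu^{r/2}.
\]
\end{lemma}

Put $k_0=\lfloor N^\delta\rfloor$ and $\ell_0=\lceil12\Delta\delta\log N\rceil$, and define
\[
\Phi(x)=\sum_{u\in S_{k_0}:\ d(x,u)\le\ell_0}z^{d(x,u)} .
\]
This is a distance-based centrality of the early outbreak $S_{k_0}$, which the observer does not see.

\begin{lemma}
\label{lem:tree}
With probability $1-o(1)$, we have $S_{k_0}\subseteq B(\vs,\ell_0)$ and $B(\vs,2\ell_0)$ induces a tree. For every $\eta>0$ there is an $\ell$ such that, for large $N$, with probability at least $1-\eta$,
\[
\Phi(\vs)\ge N^{c\delta},\qquad\text{and}\qquad\Phi(x)\le\Phi(\vs)/2\ \text{ whenever }d(x,\vs)>\ell .
\]
\end{lemma}

The late snapshot determines this early centrality up to a common factor and a small error.

\begin{theorem}
\label{thm:approx}
For small $\delta$ and every $\theta>0$, with probability $1-o(1)$ there is a $\sigma>0$ such that, uniformly over admissible $x$,
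\[
\AC(x)=\sigma\Big[(\sqrt\nu-1+o(1))\,\Phi(x)+O(N^\theta)\Big].
\]
\end{theorem}

Together with Lemma \ref{lem:tree}, this gives the first part of Theorem \ref{thm:main}.

\section{Conclusion}

In the random networks considered here, cycles and irregular degrees do not prevent source detection. A uniform source can be located up to a bounded number of hops until $N^{\gamma+o(1)}$ vertices remain healthy, and after that the information is lost. The degrees affect the threshold only through $\nu$. Our results do not cover the window $m=N^{\gamma+o(1)}$, vertices of degree one or two, or unbounded degrees. It would also be interesting to know whether the same exponent holds on deterministic Ramanujan graphs, where the conservation law remains valid but exchangeability is not available.

\appendices
\section{Proofs of Theorems and Lemmas}

\subsection{Proof of Lemma \ref{lem:explore}}
\begin{proof}
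Given $\cF_k$ and $e_{k+1}$, the partner $\pi e_{k+1}$ is uniform among the other $X_k-1$ elements of $\cX_k$. All martingales are stopped when the exploration stops.

(a) The increments of $K_k$ are bounded and have conditional mean $\nu-1+O((k+1)/N)$. Apply Azuma's inequality.

(b) In step $i+1$ the conditional mean of the number of healthy vertices of degree $j$ is multiplied by $1-j/(X_i-1)$. The product of these factors over $i<k$ is $(X_k/X_0)^{j/2}(1+O(1/X_k))$. The remainder is a sum of bounded martingale differences with deterministic weights in $[0,1]$, so Azuma's inequality applies again.

(c) The probability that step $k$ is reached and $L$ given vertices are healthy is at most $\exp(-3L\sum_{i<k}1/X_i)\le p^L$, where $p=C(X_k/N)^{3/2}$. So $u_k\ge L$ has probability at most $(3Np/L)^L$. Take $L=\lceil6Np+\log^2N\rceil$.

(d) For $k\le c_1N$ with $c_1$ small, use (a). Let $k>c_1N$. If $X_k\ge N^{2/3}$, then by (b) at most $X_0(X_k/X_0)^{3/2}+O(N^{3/5})\le(1-c)X_k$ half-edges are sleeping. If $X_k<N^{2/3}$, then by (c) only $o(X_k)$ are sleeping.

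With probability $1-o(1)$, each of the first $\lceil\log^3N\rceil$ steps infects a vertex and increases $K_k$. After that, (d) keeps $K_k$ positive.
\end{proof}

\subsection{Proof of Lemma \ref{lem:flow}}
\begin{proof}
The event $U=\dagger$ is determined by $\pi$ and $\vs$, and (a) and (b) are trivial on it. Write $S=S_k$, $K=K_k$ and $S+e=S\cup\{[\pi e]\}$. The Markov property gives
\begin{equation}
\label{eq:harmonic}
\sum_{e\in\cA_k}\big(h(S+e)-h(S)\big)=0 .
\end{equation}
This identity and Bayes' formula give (a).

For (b) it suffices to treat one step from a set with $|S|\le N-m-2$. If $[\pi e]\in S$, then $e$ has value zero as long as it is active, and it has no children. So suppose $[\pi e]\notin S$, and let $\Gamma$ be the set of children that $e$ would have. If another half-edge $e'$ is chosen, then $e$ stays active. By (a), the conditional mean of the sum at step $k+1$, multiplied by $Kh(S)$, is
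\begin{equation}
\label{eq:onestep}
\sum_{e'\in\cA_k\setminus\{e\}}\big(h(S+e'+e)-h(S+e')\big)+\sum_{e'\in\Gamma}\big(h(S+e+e')-h(S+e)\big).
\end{equation}
Choices of conditional probability zero contribute nothing here. Indeed $V\setminus U$ is connected, so $h$ vanishes on a superset of $S$ exactly when that superset meets $U$. Subtracting from \eqref{eq:onestep} the identity \eqref{eq:harmonic} for the state reached by choosing $e$, we obtain
\[
\sum_{e'\in\cA_k\setminus\{e\}}\big(h(S+e)-h(S+e')\big)=Kh(S+e)-Kh(S)=Kh(S)f_k(e).
\]

For (c), conjugate $\pi$ by a permutation of $\cA_k$. This preserves its law given $\cF_k$. It also preserves the edges between healthy vertices and the number of edges from each healthy vertex to $S$. Hence $h_A(S')$ is unchanged for all $A$ and all $S'\supseteq S$, and so is the conditional law of $U$. The vector $f_k$ is permuted accordingly.
\end{proof}

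Let $\cE_k$ be generated by $\cF_k$ and the multiset of values of $f_k$. By (c), given $\cE_k$, the values of $f_k$ on an $\cF_k$-measurable subset of $\cA_k$ are a sample without replacement from a population with mean $0$ and mean square $V_k/K_k$.

\subsection{Proof of Lemma \ref{lem:terminal}}
We first bound the number of descendants.

\begin{lemma}
\label{lem:desc}
Let $e\in\cA_k$. Then $|\cD_j(e)|\preceq N^{C\delta}$ if $k_-\le k\le j\le\min(k_+,kN^\delta)$. The same holds if $k=k_+\le j$ and $X_j\ge N^{1/4}$.
\end{lemma}
\begin{proof}
Put $Z_i=|\cD_i(e)|$. Given $\cF_i$, step $i+1$ infects a vertex through $\cD_i(e)$ with probability at most $2Z_i\rho_i/K_i$. Only then can $Z_i$ increase, and it increases by at most $\Delta$. So for every integer $s\ge1$,
\[
Z_j(Z_j+\Delta)\cdots(Z_j+(s-1)\Delta)\exp\Big(-2s\Delta\sum_{i=k}^{j-1}\frac{\rho_i}{K_i}\Big)
\]
is a supermartingale. By Lemma \ref{lem:explore}, with overwhelming probability $1/K_i\le CN/(iX_i)$ and $\rho_i\le C\sqrt{X_i/N}+C\log^2N/X_i$. In both cases the sum in the exponent is then at most $C\delta\log N$. Apply Markov's inequality with $s$ large.
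\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:terminal}]
Let $k=k_+$ and $e\in\cA_k$, and assume $U\ne\dagger$. For an integer $u$ with $m<u\le N^\gamma$, consider the first step at which $u$ vertices are healthy. Let $b_u\le\Delta u$ be the number of active half-edges whose partner is then sleeping, and let $b_u(e)$ count those that equal $e$ or descend from $e$. Let $I_u(e)$ indicate that the next infection uses one of these $b_u(e)$ half-edges.

The other active half-edges have $f=0$. So by Lemma \ref{lem:flow}(a), each of the $b_u$ half-edges causes the next infection with conditional probability $(1+f)/b_u$. Optional stopping in Lemma \ref{lem:flow}(b) gives
\begin{equation}
\label{eq:rep}
f_k(e)=\E\big[b_uI_u(e)-b_u(e)\mid\cG_k\big].
\end{equation}
With $u=m+1$ this yields $\sum_e|f_k(e)|\le2\Delta(m+1)$. Since $f_k\ge-1$, the bound on $V_k$ will follow from the bound on $f_k^*$.

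Divide \eqref{eq:rep} by $u$, drop the negative term, and sum over $u$. As $\sum_u1/u\ge(\varepsilon/2)\log N$, we get
\[
f_k(e)\le\frac{2\Delta}{\varepsilon\log N}\,\E[I(e)\mid\cG_k],\qquad I(e)=\sum_{m<u\le N^\gamma}I_u(e).
\]
By \eqref{eq:cond}, it remains to show that $I(e)\preceq1$.

Work on the event of Lemma \ref{lem:explore}, and consider the steps $i$ with $m<u_i\le N^\gamma$. By part (c) and the monotonicity of $u_i$, they have $X_i\ge N^{1/4}$. They also have $i\ge N/2$, so $K_i\ge cX_i$. Moreover,
\[
u_i\le\min\big(N^\gamma,\,CX_i^{3/2}N^{-1/2}\big)\le CN^{-\beta/3}X_i,
\]
where the last bound is a weighted geometric mean of the two terms. Hence $\rho_i\le CN^{-\beta/3}$. By Lemma \ref{lem:desc}, with overwhelming probability the $\cF_i$-conditional probabilities of the infections counted by $I(e)$ sum to at most
\[
N^{C\delta-\beta/3}\sum_i\frac1{X_i}\le N^{-\beta/4}.
\]
For adapted indicators, the probability that at least $L$ of them occur while their conditional probabilities sum to at most $p$ is at most $(3p/L)^L$, by the exponential supermartingale. Taking $L$ to be a large constant proves $I(e)\preceq1$.
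\end{proof}

\subsection{Proof of Lemma \ref{lem:energy}}
\begin{proof}
Fix $k\le i<k_+$. Write $f,V,K$ for the quantities at step $i$ and $f',V',K'$ for those at step $i+1$. Extend $f'$ by zero to the two half-edges that are removed. Let $e^*=e_{i+1}$, let $\Gamma$ be its set of children (possibly empty), and put
\[
F=\sum_{e\in\Gamma}f'(e),\qquad Q=\sum_{e\in\Gamma}f'(e)^2,\qquad W=V'-Q+\frac{F^2}{\sqrt\nu}\ge0 .
\]

\emph{Using the conservation law.} For $e\in\cA_i$, Lemma \ref{lem:flow}(b) reads $f(e)=\E[f'(e)+F\one\{e^*=e\}\mid\cG_i]$. Multiply by $2f(e)$ and sum over $e$. Since $f'(e^*)=0$,
\[
2\sum_{e\in\cA_i}f(e)f'(e)\le V-f(e^*)^2+V'-Q,\qquad 2f(e^*)F\le\sqrt\nu f(e^*)^2+\frac{F^2}{\sqrt\nu}.
\]
By Lemma \ref{lem:flow}(a), $\E[f(e^*)^2\mid\cG_i]\le(1+f_i^*)V/K$. Therefore
\begin{equation}
\label{eq:forward}
V\Big(1-\frac{(\sqrt\nu-1)(1+f_i^*)}K\Big)\le\E[W\mid\cG_i].
\end{equation}

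\emph{Using exchangeability.} Given $\cE_{i+1}$, the mean of $Q$ is $|\Gamma|V'/K'$. The mean of $F^2$ is no larger, because the population is centered and the sample is without replacement. Put $a=1-\nu^{-1/2}$. We have $|W-V'|\le CQ\le CV'$, and if $f^*_{i+1}\le1$ then also $(W-V')^2\le CQ$. On the latter event, Taylor's formula gives, for integers $s\ge1$,
\begin{equation}
\label{eq:backward}
\E[W^s\mid\cE_{i+1}]\le V'^s\Big(1-\frac{sa|\Gamma|}{K'}\Big)+\one\{s\ge2\}\frac{C_sV'^{s-1}}{K'} .
\end{equation}
In the last term we use $V'^{s-1}\le V'^s/\log N+\log^sN$. Every step satisfies $|\Gamma|\ge K'-K+1$, so for large $K$,
\begin{equation}
\label{eq:weight}
K^{-sa}\Big(1-\frac{sa|\Gamma|}{K'}\Big)\le K'^{-sa}\Big(1-\frac{sa}{K'}+O(K^{-2})\Big).
\end{equation}

\emph{The recursion.} Let $M_i=\E[(V_iK_i^{-a})^s]$, where the integrand is zero if $U=\dagger$. With overwhelming probability, either $U=\dagger$, or $K$ and $K'$ equal $(\nu-1+o(1))i$ and $f_i^*,f_{i+1}^*\le(\log N)^{-1/2}$. All variables are polynomially bounded, so the exceptional event contributes $O(N^{-D})$ for every $D$.

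Raise \eqref{eq:forward} to the power $s$, multiply by $K^{-sa}$, and apply Jensen's inequality. The variable $K$ is measurable for both $\cG_i$ and $\cE_{i+1}$, so \eqref{eq:backward} and \eqref{eq:weight} give
\[
M_i\le\Big(1+\frac{sb+o(1)}i\Big)M_{i+1}+\one\{s\ge2\}\frac{C_s\log^sN}{i^{sa+1}}+O(N^{-D}),\qquad b=\frac{\sqrt\nu-1-a}{\nu-1},
\]
uniformly in $i$. Note that
\[
a-b=\frac{\nu a-\sqrt\nu+1}{\nu-1}=\frac{(\sqrt\nu-1)^2}{\nu-1}=\gamma .
\]
By Lemma \ref{lem:terminal}, $M_{k_+}\le C_sm^sk_+^{-sa}$. Iterating, with $D$ large,
\[
k^{sa}M_k\le N^{o(1)}\Big(m^s(k/k_+)^{s\gamma}+\one\{s\ge2\}\sum_{i\ge k}\frac{(k/i)^{s\gamma}}i\Big).
\]
The last sum is bounded, and $\E V_k^s\le C_sk^{sa}M_k$ because $K_k\le\Delta(k+1)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sup}}
\begin{proof}
Fix $e\in\cA_k$ and let $\Sigma=\sum_{e'\in\cD_j(e)}f_j(e')$. Fix $D$. By the hypotheses and Lemmas \ref{lem:explore} and \ref{lem:desc}, there is an $\cE_j$-measurable event of probability $1-O(N^{-D})$ on which either step $j$ is not reached, or
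\[
f_j^*\le\omega:=C_D/\log N,\qquad V_j/K_j\le C_DN^{-\varepsilon/5},\qquad|\cD_j(e)|\le N^{C\delta}.
\]
In the first case $\Sigma=0$. In the second, let $t=\varepsilon\log N/(10\omega)$. Convex functions of a sample sum have no larger mean without replacement than with replacement \cite[Theorem 4]{Hoe}. Since $\exp(x)\le1+x+x^2\exp(x_+)$, for small $\delta$ we get
\[
\E[\exp(t\Sigma)\mid\cE_j]\le\big(1+t^2N^{\varepsilon/10}V_j/K_j\big)^{|\cD_j(e)|}\le2 .
\]
So $\Prob(\Sigma>L\omega)\le2N^{-L\varepsilon/10}+O(N^{-D})$, and hence $\Sigma_+\preceq1/\log N$. By Lemma \ref{lem:flow}(b), $f_k(e)\le\E[\Sigma_+\mid\cG_k]$. Now apply \eqref{eq:cond} and a union bound over $e$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adjacent} and of the Second Part of Theorem \ref{thm:main}}
\begin{proof}
Markov kernels do not increase total variation, so take $m=\lceil N^{\gamma-\varepsilon}\rceil$. Suppose that $f_i^*\preceq1/\log N$ for $j\le i\le k_+$, where $j\ge k_-$. By Lemma \ref{lem:terminal} this holds for $j=k_+$. Lemma \ref{lem:energy} and Markov's inequality give
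\[
V_j\preceq N^\delta(1+N^{\delta-\varepsilon}j)\le2jN^{-\varepsilon/5}.
\]
Lemma \ref{lem:sup} then extends the hypothesis down to $\max(k_-,\lceil jN^{-\delta}\rceil)$. After a bounded number of rounds it holds on all of $[k_-,k_+]$.

The first bound of Lemma \ref{lem:energy} now gives $\E V_{k_-}\le N^{-3\varepsilon/4+\delta+o(1)}$. The sets $\cD_{k_-}(e)$, $e\in\cA_0$, are disjoint. So Lemma \ref{lem:flow}(b) and the Cauchy--Schwarz inequality give
\[
\E V_0\le\Delta(k_-+1)\,\E V_{k_-}\le N^{-\varepsilon/3}.
\]
Let $P_{vw}$ be the law of $U$ when the process starts from $\{v,w\}$. For adjacent $v$ and $w$ it is absolutely continuous with respect to $P_v$. Hence $\E[\,|f_0(e)|\mid\pi,\vs=v]=2\|P_{vw}-P_v\|_{\rm TV}$ with $w=[\pi e]$. Theorem \ref{thm:adjacent} follows from $\E\sum_e|f_0(e)|\le(\Delta\,\E V_0)^{1/2}$ and the triangle inequality through $P_{vw}$.

A random multigraph with prescribed degrees between $3$ and $\Delta$ is an expander with probability $1-o(1)$: every set $A$ of at most $N/2$ vertices has at least $c|A|$ boundary edges \cite[Section 5]{BKW}. Integrating over level sets, every $\psi:V\to\mathbb R$ then satisfies
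\[
\sum_{v,w\in V}|\psi(v)-\psi(w)|\le CN\sum_{(v,w)\in E}|\psi(v)-\psi(w)| .
\]
Apply this to $\psi(v)=P_v(A)$ and sum over the possible snapshots $A$. This proves the convergence in total variation. Finally, for a list $\mathcal L$ of size $L$,
\[
\frac1N\sum_vP_v(v\in\mathcal L)\le\frac1{N^2}\sum_{v,w}\big(P_w(v\in\mathcal L)+\|P_v-P_w\|_{\rm TV}\big),
\]
and the first terms on the right add up to $L/N$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:paths}}
We use a standard fact. The generation sizes $Z_r$ of a Galton--Watson process with offspring at most $\Delta$ and mean $\mu\ge2$ satisfy
\begin{equation}
\label{eq:gw}
\|Z_r\|_s\le C_s\mu^r\qquad(s\ge2).
\end{equation}
Indeed, the Marcinkiewicz--Zygmund inequality gives $\|Z_{r+1}-\mu Z_r\|_s\le C_s\|Z_r\|_s^{1/2}$, and these errors are summable after division by $\mu^r$.

\begin{proof}[Proof of Lemma \ref{lem:paths}]
Let $x\ne u$. The union of all paths of length at most $R$ from $x$ to $u$ can be built from $\{x,u\}$ by adding {\it ears} one at a time. An ear is a path of length at most $R$ with old endpoints, new edges and new interior vertices. If $j$ ears are needed, then the cycle space of the union has dimension $j-1$, so there are at most $2^{j-1}$ paths from $x$ to $u$.

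Fix $j$ and count the possible first $j$ ears. An ear of length $r$ has $O(j^2R^2)$ choices for its two end half-edges, and at most $(\nu X_0)^{r-1}$ choices for its interior half-edges. Each required pair costs a factor of at most $1/(X_0-2jR)$ in probability. So each ear contributes a factor $O(j^2R^3\nu^R/N)\le N^{-c}$ to the expected count, and $j$ ears exist with probability at most $N^{-cj}$. This proves $n_r(x,u)\preceq1$.

Now explore breadth-first from $x$. Choose $c_1>0$ with $\nu^R\le N^{1-2c_1}$. Until $N^{1-c_1}$ pairs have been revealed, the exploration is dominated by $\Delta$ Galton--Watson processes with offspring at most $\Delta$ and mean $\nu+O(N^{-c_1})$. By \eqref{eq:gw}, $|B(x,r)|\preceq N^\theta\nu^r$ for $r\le R$. Together with the first bound, this gives the second.

Finally, consider non-backtracking walks from $\vs$ whose first repeated vertex occurs at their last step, and whose length is at most $R$. The same counting shows that their expected number is $O(R^2\nu^R/N)=o(1)$.
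\end{proof}

\subsection{Proof of Lemma \ref{lem:switch}}
\begin{proof}
Set all quantities to zero if $|H|<\nu^R$. Write $y(e)=y_r(x,e)$ and $\xi=\sum_{e\in H}(\varphi(e)-\bar\varphi)y(e)$. For $e,e'\in H$, let $\tau$ exchange $e$ and $e'$. A superscript $\tau$ means that a quantity is evaluated for $\tau\pi\tau$. Let $Z^*_j$ be the largest number of paths of length $j$ from one vertex, in $\pi$ or in any conjugate of $\pi$ by a transposition. By Lemma \ref{lem:paths} and a union bound, $Z_j^*\preceq N^\theta\nu^j$.

Let $A(e,e')$ count the paths counted by $y(e')$ that do not visit $[e]$ before their last step. Conjugation by $\tau$ changes only the last half-edge of such a path, from $e'$ to $e$. Hence
\begin{equation}
\label{eq:swap}
A^\tau(e',e)=A(e,e').
\end{equation}
Also $0\le\sum_{e\in H}(y(e')-A(e,e'))\le\Delta r\,y(e')$. Therefore
\[
\xi=\frac1{|H|}\sum_{e,e'\in H}(\varphi(e')-\varphi(e))A(e,e')+\xi_0,\qquad|\xi_0|\le\frac{\Delta rZ_r^*}{|H|}\preceq N^\theta .
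\]
Fix an integer $s\ge1$. By the invariance of $\pi$ and \eqref{eq:swap},
\[
\E[(\xi-\xi_0)\xi^{2s-1}]=\E\Big[\frac1{2|H|}\sum_{e,e'}(\varphi(e')-\varphi(e))A(e,e')\big(\xi^{2s-1}-(\xi^\tau)^{2s-1}\big)\Big].
\]
Use $|p^{2s-1}-q^{2s-1}|\le2s|p-q|(p^{2s-2}+q^{2s-2})$, and apply the same symmetry to the term with $(\xi^\tau)^{2s-2}$. This gives
\begin{equation}
\label{eq:stein}
\E\xi^{2s}\le2s\,\E[\xi^{2s-2}\Xi]+\E\big[|\xi_0||\xi|^{2s-1}\big],\qquad
\Xi=\frac1{|H|}\sum_{e,e'}y(e')\,|\xi-\xi^\tau| .
\end{equation}

A path that uses neither $e$ nor $e'$ contributes equally to $\xi$ and $\xi^\tau$. Cut any other path, in either matching, just before its first edge that contains $e$ or $e'$. The initial piece is a path for $\pi$ that ends at $[e]$, $[e']$, $[\pi e]$ or $[\pi e']$. So $|\xi-\xi^\tau|\le2(D(e)+D(e'))$, where
\[
D(e)=\sum_{j<r}\big(n_j(x,[e])+n_j(x,[\pi e])\big)Z^*_{r-j},\qquad
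\sum_eD(e)\le2\Delta\sum_{j<r}Z_j^*Z_{r-j}^* .
\]
As $\theta$ is arbitrary,
\[
\Xi\le2\Big(\frac{Z_r^*}{|H|}+\max_ey(e)\Big)\sum_eD(e)\preceq N^\theta\nu^r .
\]
All variables are polynomially bounded, because $\Delta^R\le N^C$. So \eqref{eq:stein} and H\"older's inequality give $\|\xi\|_{2s}\le C_sN^\theta\nu^{r/2}$. Markov's inequality with $s$ large completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tree}}
\begin{proof}
For small $\delta$, the ball $B(\vs,2\ell_0+1)$ has at most $N^{1/3}$ half-edges. With probability $1-o(1)$ it can therefore be coupled with the first generations of a Galton--Watson tree. The root $o$ has the degree of a uniform vertex, and every other vertex has $j-1$ children with probability $jN_j/X_0$. Run the epidemic on this tree. Let $|u|$ be the depth of $u$ and $T_u$ its infection time.

A subtree with $j$ vertices has between $j$ and $\Delta j$ boundary edges. So with probability $1-o(1)$, the time $t_0$ of the $k_0$th transmission lies between $(\log k_0)/(2\Delta)$ and $2\log k_0$. A vertex of depth $\ell_0$ is infected by time $2\log k_0$ with probability at most $(2\Delta\log k_0)^{\ell_0}/\ell_0!=o(1)$, by a union bound over such vertices. This proves the first claim.

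Put $\lambda=\nu z-1=\sqrt\nu-1$ and $\Psi_t(x)=\sum_{u:T_u\le t}z^{d(x,u)}$. Under the coupling, $\Phi(\vs)=\Psi_{t_0}(o)$. Moreover $\Phi\le\Psi_{t_0}$ on $B(\vs,2\ell_0)$, and $\Phi=0$ elsewhere. So it suffices to prove the following, with constants that depend only on $\Delta$ and $\eta$:
\begin{enumerate}
\item[(i)] for some $s$, $\ \E\sum_x2^{|x|}\sup_t\big(e^{-\lambda t}\Psi_t(x)\big)^s\le C$;
\item[(ii)] $\inf_te^{-\lambda t}\Psi_t(o)\ge c$ with probability at least $1-\eta/3$.
\end{enumerate}

Let $W_t$ be the sum of $z^{|u|}$ over the healthy children $u$ of infected vertices. Reveal the number of children of a vertex when it is infected. Then $e^{-\lambda t}W_t$ and $M_t=\int_0^te^{-\lambda t'}(d\Psi_{t'}(o)-W_{t'}dt')$ are martingales. Their quadratic variations are at most $C\sum_uz^{2|u|}e^{-2\lambda T_u}$. By Minkowski's inequality given the tree, and then \eqref{eq:gw}, the $L^s$ norm of this sum is at most
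\[
C_s\sum_{r\ge0}(z^2\nu)^r(1+2s\lambda)^{-r/s}<\infty .
\]
By the Burkholder--Davis--Gundy inequality, the suprema of both martingales have bounded moments of all orders. Integration by parts gives
\[
\sup_te^{-\lambda t}\Psi_t(o)\le1+\lambda^{-1}\sup_te^{-\lambda t}W_t+2\sup_t|M_t| ,
\]
so the left side has bounded moments too. Let $L_y$ be the same supremum for the subtree below $y$, with time measured from $T_y$. It is independent of $T_y$.

Grouping the vertices $u$ by their last common ancestor $y$ with $x$, we get
\[
e^{-\lambda t}\Psi_t(x)\le\sum_yz^{d(x,y)}e^{-\lambda T_y}L_y,
\]
where $y$ runs over the path from $o$ to $x$. By H\"older's inequality, the $s$th power of the right side is at most $C_s\sum_yz^{s\,d(x,y)/2}e^{-s\lambda T_y}L_y^s$. So the expectation in (i) is at most
\[
C_s\sum_{j\ge0}(2\Delta z^{s/2})^j\sum_{r\ge0}\Big(\frac{2\Delta}{1+s\lambda}\Big)^r,
\]
which is finite for large $s$.

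For (ii), stop the $L^2$-bounded martingale $e^{-\lambda t}W_t$ when it first drops to $W_0/2$ or below. Since $W_0\ge2z$, optional stopping and the Cauchy--Schwarz inequality show that it is never stopped with probability at least $c$. As $W_t\le\Delta\Psi_t(o)$, there is a $c_2\in(0,1)$ such that $\Psi_t(o)\ge c_2e^{\lambda t}$ for all $t$ with probability at least $c_2$. The same holds independently in the subtrees rooted at depth $r$, of which there are at least $2^r$. If it holds below $y$, then $\Psi_t(o)\ge c_2z^re^{\lambda(t-T_y)}$ for all $t$, where for $t<T_y$ we use $\Psi_t(o)\ge1$. Choose $r$ large and note that $\max_{|y|=r}T_y$ is tight.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx} and of the First Part of Theorem \ref{thm:main}}
\begin{proof}
We work with real polynomials in $\zeta$ modulo $\zeta^{R+1}$, with the submultiplicative norm $\|F\|=\sum_{r\le R}|F_r|z^r$. Error terms for polynomials refer to this norm. All estimates below hold simultaneously for all admissible $x$ with probability $1-o(1)$. Since $\theta$ is arbitrary, we absorb logarithms and products of factors $N^\theta$ into $N^\theta$.

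Put $y(e)=\sum_{r=1}^Ry_r(x,e)\zeta^r$ and $Y_k=\sum_{e\in\cX_k}y(e)$. Since $z^r\nu^{r/2}=1$, Lemma \ref{lem:switch} says that, under its hypotheses and for $|H|\ge\nu^R$,
\begin{equation}
\label{eq:iso}
\sum_{e\in H}\varphi(e)y(e)=\bar\varphi\sum_{e\in H}y(e)+O(N^\theta).
\end{equation}
For admissible $x$, paths and non-backtracking walks of length at most $R$ coincide, so
\begin{equation}
\label{eq:nb}
y(\pi e)=\zeta\Big(\one\{[e]=x\}+\sum_{e'\ne e:\ [e']=[e]}y(e')\Big).
\end{equation}

\emph{Step 1: Evolution of $Y_k$.} Let $k_1$ be the last step with $X_{k_1}\ge N^{1-\delta}$, and let $k_0\le k<k_1$. Let $\nu_k$ be the sum of $\deg[e]-1$ over the sleeping half-edges $e$, divided by $X_k$. We may apply \eqref{eq:iso} with $H=\cX_k$ and any bounded $\cF_k$-measurable $\varphi$. Together with \eqref{eq:nb} and $\pi\cX_k=\cX_k$, this gives
\begin{align*}
\sum_{e\in\cA_k}y(e)&=(1-\rho_k)Y_k+O(N^\theta),\\
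\sum_{e\in\cA_k}y(\pi e)&=Y_k-\sum_{e\ \rm sleeping}y(\pi e)=(1-\nu_k\zeta)Y_k+O(N^\theta).
\end{align*}
Now $Y_{k+1}=Y_k-y(e_{k+1})-y(\pi e_{k+1})$, and $e_{k+1}$ is uniform in $\cA_k$ given $\pi$ and $\cF_k$. Let $M_k$ be the martingale part of $Y_k$ in the filtration $\sigma(\pi,\cF_k)$, with $M_{k_0}=0$. By Lemmas \ref{lem:explore} and \ref{lem:paths}, its $r$th coefficient has increments $\preceq1$ and total conditional variance at most
\[
\sum_k\frac4{K_k}\sum_ey_r(x,e)^2\preceq N^\theta\nu^r .
\]
Freedman's inequality \cite{Fre}, the martingale form of Bernstein's inequality, gives $M_k=O(N^\theta)$. Hence
\begin{equation}
\label{eq:rec}
Y_{k+1}-M_{k+1}=q_k\,(Y_k-M_k)+O(N^\theta/K_k),\qquad q_k=1-\frac{2-\rho_k}{K_k}+\frac{\nu_k}{K_k}\zeta .
\end{equation}
The polynomials $q_k$ have nonnegative coefficients and do not depend on $x$. Let $\kappa=\prod_{k_0\le k<k_1}q_k$, and let $\kappa(z)$ be the value of the untruncated product at $z$.

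For $k\le N^{1-\delta}$ we have $\rho_k=1-o(1)$, $\nu_k=\nu+o(1)$ and $K_k=(\nu-1+o(1))k$. In this range $q_k(z)=1+(\beta/2+o(1))/k\ge1$. The later steps satisfy $\sum1/K_k\le C\delta\log N$, by Lemma \ref{lem:explore}(d). So
\begin{equation}
\label{eq:kappa}
\kappa(z)\ge N^{\beta/2-C\delta},
\end{equation}
and for small $\delta$ every product $\prod_{k\le i<k_1}q_i(z)$ is at most $\kappa(z)$. Iterating \eqref{eq:rec}, we obtain
\[
Y_{k_1}=\kappa Y_{k_0}+O(N^\theta\kappa(z)).
\]

\emph{Step 2: The initial value.} Sum \eqref{eq:nb} over all half-edges and apply \eqref{eq:iso}. The average of $\deg[e]-1$ is $\nu$, so $(1-\nu\zeta)Y_0=O(N^\theta)$.

The difference $Y_0-Y_{k_0}$ counts the paths from $x$ whose last edge belongs to the tree $S_{k_0}$. Those longer than $\ell_0$ contribute $O(k_0z^{\ell_0})=O(1)$, by Lemma \ref{lem:paths}. The others lie in the tree $B(\vs,2\ell_0)$. There is exactly one of them for each $u\in S_{k_0}$ with $d(x,u)\le\ell_0$, except for the vertex of $S_{k_0}$ nearest to $x$. Let $\Phi_x$ be the polynomial obtained from the definition of $\Phi(x)$ by replacing $z$ with $\zeta$. Then $Y_0-Y_{k_0}=\Phi_x+O(1)$, and therefore
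\begin{equation}
\label{eq:late}
(1-\nu\zeta)Y_{k_1}=(\nu\zeta-1)\kappa\,\Phi_x+O(N^\theta\kappa(z)).
\end{equation}

\emph{Step 3: The healthy set at step $k_1$.} Call this set $U'$ and write $\rho=\rho_{k_1}$. By Lemma \ref{lem:explore}(b) and the assumption on the minimum degree, $|U'|\ge N^{1-C\delta}$, a fraction $1-o(1)$ of $U'$ has degree $d_0$, and $N^{-C\delta}\le\rho\le CN^{-\delta/2}$. Given $\cF_{k_1}$, the expected numbers of paths and cycles of length $j$ inside $U'$ are at most $|U'|(C\rho)^j$ and $(C\rho)^j$. So with probability $1-o(1)$, the set $U'$ induces a forest, its components have at most $J=J(\delta,\Delta)$ vertices, and a fraction $1-o(1)$ of its vertices are isolated. From here on, multiplicative constants may depend on $\delta$.

Continue the epidemic from step $k_1$ in continuous time $t\ge0$. Given $\pi$ and $\cF_{k_1}$, the components of $U'$ evolve independently. Let $p_t(u)$ be the conditional probability that $u$ is healthy at time $t$, and put $\omega_t=\exp(-d_0t)$. For isolated $u$ of degree $d_0$ we have $p_t(u)=\omega_t$. For every $u\in U'$ we have $p_t(u)\le C\omega_t$. To see this, note that the infection time of $u$ is the time at which an epidemic started from $u$ leaves its component. That time is dominated by an exponential variable of rate $d_0$ plus $J-1$ independent ones of rate $2d_0-2>d_0$.

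Let $t$ range over the grid $N^{-2}\mathbb Z\cap[0,\log N]$, and put
\[
B_t=\sum_{u\in U'}p_t(u)\sum_{r=1}^Rn_r(x,u)\zeta^r .
\]
Let $H$ be the set of sleeping half-edges that are matched to active ones, so that $|H|\ge\nu^R$ for small $\delta$. For $e\in H$, let $\varphi_{t,e}=\sum_up_t(u)\zeta^{d'([e],u)}$, where $u$ runs over the component of $[e]$ and $d'$ is the distance in that component. Splitting each walk at its last entry into $U'$ gives
\[
B_t=\sum_{e\in H}\varphi_{t,e}\,y(e)+O(\omega_t).
\]
The error term accounts for walks that lie entirely in $U'$.

Condition on $\cF_{k_1}$ and on the pairs of $\pi$ inside $U'$. This determines $H$, the polynomials $\varphi_{t,e}$ and the properties of $U'$ listed above. The law of $\pi$ is still invariant under conjugation by transpositions of $H$. So \eqref{eq:iso} applies to each coefficient of $\varphi_{t,e}/(C\omega_t)$, and
\[
B_t=\bar\varphi_t\sum_{e\in H}y(e)+O(N^\theta\omega_t).
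\]
Almost all of $H$ lies at isolated vertices of degree $d_0$, so $\|\bar\varphi_t/\omega_t-1\|=o(1)$ uniformly in $t$. In particular $\bar\varphi_0$ is invertible. Also, $B_0$ is the sum of $y(e)$ over the sleeping half-edges, which is $\rho Y_{k_1}+O(N^\theta)$ by \eqref{eq:iso}. Hence
\[
B_t=\rho\,\bar\varphi_t\bar\varphi_0^{-1}Y_{k_1}+O(N^\theta\omega_t).
\]
Put $\sigma_t=\rho\,\omega_t\kappa(z)$. By \eqref{eq:kappa} we have $\sigma_t\ge\omega_t$. Multiplying by $1-\nu\zeta$ and then using \eqref{eq:late}, we get
\begin{equation}
\label{eq:B}
(1-\nu\zeta)B_t=\sigma_t\Big[(\nu\zeta-1)\frac{\kappa\,\Phi_x}{\kappa(z)}+o(\Phi(x))+O(N^\theta)\Big].
\end{equation}

\emph{Step 4: The mean centrality.} Let $\AC_t(x)$ be the centrality computed from the healthy set at time $t$. Its conditional mean is $\Lambda((1-\nu\zeta)B_t)$, where $\Lambda(F)=\sum_{r=R_-}^RF_rz^r$. Note that $|\Lambda(F)|\le\|F\|$.

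Weight the $r$th coefficient of the untruncated product $\kappa$ by $z^r/\kappa(z)$. The result is the law of a sum of independent Bernoulli variables, with mean
\[
\sum_k\frac{\nu_kz}{K_kq_k(z)}=\Big(\frac{\sqrt\nu}{\nu-1}+O(\delta)\Big)\log N=(\alpha+O(\delta))\log_\nu N
\]
and variance $O(\log N)$. The polynomial $\Phi_x$ has nonnegative coefficients and degree $O(\delta\log N)$. Since $\beta<\alpha<(1+\alpha)/2$, Chebyshev's inequality shows that, for small $\delta$, a fraction $1-o(1)$ of the weight of $\kappa\Phi_x$ lies on $[R_-,R-1]$. So \eqref{eq:B} gives
\begin{equation}
\label{eq:mean}
\E[\AC_t(x)\mid\pi,\cF_{k_1}]=\sigma_t\big[(\sqrt\nu-1+o(1))\Phi(x)+O(N^\theta)\big].
\end{equation}

\emph{Step 5: Fluctuations.} The centrality $\AC_t(x)$ is the sum over the healthy vertices $u$ of
\[
g(u)=\sum_{r=R_-}^Rz^r\big(n_r(x,u)-\nu\,n_{r-1}(x,u)\big).
\]
By Lemma \ref{lem:paths}, $|g(u)|\preceq z^{R_-}\le N^{-\beta/2}$ and $\sum_ug(u)^2\preceq N^\theta$. Apply Bernstein's inequality to the independent components of $U'$. Simultaneously for all admissible $x$ and all grid times, $\AC_t(x)$ is within $N^\theta(\sqrt{\omega_t}+N^{-\beta/2})$ of its conditional mean. In the same way, at most $C(N\omega_t+\log^2N)$ vertices are healthy at each grid time.

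In particular, the number of healthy vertices falls from $|U'|>m_0$ to below $m_0$ before the last grid time. It stays at $m_0$ for longer than $N^{-2}$ with probability $1-o(1)$, so $U_{m_0}$ is the healthy set at some grid time $t$. At this time $\omega_t\ge cm_0/N\ge cN^{-\beta+\varepsilon}$. The fluctuation is therefore $O(N^\theta\sqrt{\omega_t})$. By \eqref{eq:kappa},
\[
\sigma_t/\sqrt{\omega_t}=\rho\,\kappa(z)\sqrt{\omega_t}\ge cN^{\varepsilon/2-C\delta}\ge1
\]
for small $\delta$. So the fluctuation is $O(N^\theta\sigma_t)$, and \eqref{eq:mean} proves Theorem \ref{thm:approx} with $\sigma=\sigma_t$.

Finally, choose $\theta$ smaller than the exponent $c\delta$ in Lemma \ref{lem:tree}. The source is admissible with probability $1-o(1)$. On the events of Theorem \ref{thm:approx} and Lemma \ref{lem:tree}, every admissible $x$ with $d(x,\vs)>\ell$ then has $\AC(x)<\AC(\vs)$. Hence $d(\hat v,\vs)\le\ell$ with probability at least $1-\eta-o(1)$. As $\eta$ is arbitrary, this proves the first part of Theorem \ref{thm:main}.
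\end{proof}

\end{document}
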